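\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wset}{\mathcal{W}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\Bpi}{\mathcal{B}_\pi}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wo}{w^{\circ}}

\title{List-Decodable Off-policy Estimation for\\ Infinite-Horizon Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box off-policy estimators search a model class for weights that make logged data look stationary under a target policy. Mousavi, Li, Liu and Zhou bounded the kernel discrepancy of such weights, which leaves open what a correct weight model reveals about the long-run average reward. We answer this question. If the weights are bounded by $C$, the reward can be narrowed down to $\lfloor C\rfloor$ numbers, one of which is accurate at rate $n^{-1/2}$ on any state space. This needs no kernel, no value-function class and no knowledge of the behavior policy. No shorter list has vanishing worst-case error, even for chains that mix in three steps. For every list size we determine the minimax error in terms of sample size, coverage, bias span, model size and misspecification, up to a logarithmic factor that depends only on $C$ and the list size. Finally, a single state-action pair drawn from the target's stationary distribution makes point estimation possible at rate $n^{-1/2}$.
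\end{abstract}

\section{Introduction}

A policy often has to be evaluated before it can be run, from records left by other decision makers. When performance means long-run average reward, importance weights over whole trajectories are too variable to use. Liu et al.~\cite{liu18} proposed to weight single transitions by a ratio of stationary distributions. Mousavi et al.~\cite{mousavi20} made this approach \emph{black-box}: they search a class $\Wset$ for a weight under which the data are nearly a fixed point of a backward flow operator, and never ask how the data were collected.

The natural hope is that a good class $\Wset$ is all one needs. Existing theory stops short of this in two ways:
\begin{itemize}
\item The guarantee of \cite{mousavi20} concerns the fixed-point residual in a kernel norm. It controls the reward when the kernel also models the value function, which is a second modeling assumption.
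\item Recent methods dispense with the second model \cite{fore,tournament}. They are built on a contraction of the flow operator, which discounting supplies, and on logarithms of ratios between weights. Without discounting there need be no one-step contraction, and candidate weights may disagree about which states are visited at all.
\end{itemize}

We show that a weight model alone determines the average reward up to a short list, and in general no further. Let $C$ bound the weights, $H$ the span of the bias function, and $\eta$ the misspecification of $\Wset$. Our contributions are the following.
\begin{itemize}
\item We give an estimator that outputs at most $\lfloor C\rfloor$ numbers, one of which has error $O(n^{-1/2})$ when $\eta=0$. For a given class, the list size needed is the largest number of mutually singular candidates (Theorems~\ref{thm:list} and~\ref{thm:impossible}).
\item We show that the minimax error of a list of $\ell$ numbers is, up to a logarithmic factor,
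\[
\frac1\ell\,\min\left\{1,\; CH\sqrt{\frac{\eta+C\log|\Wset|/n}{\bigl(1-C/(\ell+1)\bigr)_+}}\right\}
\]
(Theorem~\ref{thm:minimax}). Below $\ell=\lfloor C\rfloor$, a fixed grid that ignores the data is optimal up to a constant. In particular, uniformly consistent point estimation is possible exactly when $C<2$.
\item We show that one on-policy state-action pair, without its reward or successor, is enough for point estimation at rate $n^{-1/2}$ for every $C$ (Theorem~\ref{thm:one}).
\end{itemize}
After related work and the problem setting, we present the estimator and then the hard instances. Proofs are in the appendices.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The span of a function is its supremum minus its infimum. For a transition $(x,x')$ we put $\Delta F=F(x')-F(x)$. Any other function of one state-action pair is evaluated at $x$ when its argument is omitted. The letters $c,c'$ denote positive universal constants.

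\section{Related works}

Minimax methods for stationary ratios \cite{liu18,dualdice,gendice,mousavi20,uehara20} pair the weight class with a class of discriminators. Their value guarantees require the discriminators to contain the value function or to detect the relevant residuals.

The closest work is by van der Laan and Kallus~\cite{fore}, who show that ratio realizability suffices for discounted evaluation, and by van der Laan, Syrgkanis and Kallus~\cite{tournament}, who select among ratios by using pairwise log-ratios as discriminators. Both rely on a contraction in relative entropy, and \cite{fore} also treats an undiscounted analogue. Building discriminators from the candidates themselves is an idea we share with \cite{tournament}. Classes with bounded log-ratios fall under the case $k=2$ of Theorem~\ref{thm:list}, which needs no contraction. To our knowledge, the need for a list, its exact size and the trade-off between size and error are new.

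On the negative side, realizability of the \emph{value function} is known to be insufficient \cite{foster22,jia24}. We borrow from those papers the device of hiding a small chain in a random partition of a large state space. Zurek et al.~\cite{zurek25} show that tabular average-reward policy optimization needs data on transient states. Transient states also drive our impossibility result, although there they are well covered and the task is evaluation. Our rate lower bound uses the lifting of Markov chains along paths from \cite{clp99}.

Learning a short list, and resolving it with a little trusted data, are ideas from clustering and robust statistics \cite{bbv08,csv17}. In robust statistics the list is forced by corrupted data, whereas our data are clean. Our estimator combines proper scoring rules \cite{gneiting07}, testing by betting (used for off-policy bandits in \cite{kmr21}), and exponential weights projected onto a polytope \cite{koolen10}.

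\section{Problem Setting}

Let $\Xset$ be a measurable space of state-action pairs and $r:\Xset\to[0,1]$ the reward. Let $P(\cdot\mid x)$ be the law of the next pair when the next action is chosen by the target policy $\pi$. The backward flow operator of \cite{mousavi20} is $\Bpi d=dP$, and its fixed points are the stationary measures.

\begin{ass}\label{ass:bias}
For some $H\ge1$ there are a number $\rho_\pi$ and a function $h:\Xset\to[0,H]$ with $r-\rho_\pi=h-Ph$.
\end{ass}

Then $\rho_\pi$ is the long-run average reward from every starting point, and $h$ is a bias function. The assumption holds with $H=O(t_{\rm mix})$ for uniformly ergodic chains, but it does not require mixing. No model of $h$ is available.

The data are $2n$ i.i.d.\ transitions $(x_i,r(x_i),x_i')$, with $x_i\sim\mu$ for an unknown $\mu$ and $x_i'\sim P(\cdot\mid x_i)$. We obtain $x_i'$ by attaching an action drawn from $\pi$ to the logged next state. For example, one may pick a random transition from each of $2n$ independent short trajectories, run by behavior policies drawn from an unknown pool. The law $\mu$ need not be stationary for any policy. We write $\E$ for expectation over one fresh transition.

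A weight $w:\Xset\to[0,C]$ defines the measure $d_w=w\mu$, and $\E[w\,\Delta F]=\int F\,\mathrm d(\Bpi d_w-d_w)$. We measure its failure to be stationary by
\[
D(w):=\sup_{F:\ \mathrm{span}(F)\le1}\E\bigl[w\,(\Delta F-(\Delta F)^2)\bigr].
\]
This is at most the total variation distance between $d_w$ and $\Bpi d_w$. Moreover, for every stationary distribution $d$,
\begin{equation}\label{eq:hell}
D(w)\le 2\int\bigl(\sqrt{\mathrm dd_w}-\sqrt{\mathrm dd}\bigr)^2 .
\end{equation}
Indeed, $\Delta F$ has mean zero under $d$. So it suffices to integrate $(y^2-z^2)t\le y^2t^2+2(y-z)^2$, valid for $|t|\le1$, with $y^2,z^2$ the two densities and $t=\Delta F$.

\begin{ass}\label{ass:weights}
$\Wset$ is a known class of at least two and finitely many weights $w:\Xset\to[0,C]$, each with $\frac12\le\E[w]\le2$. Some $\wo\in\Wset$ has $D(\wo)\le\eta$.
\end{ass}

If $\Wset$ contains a stationary density ratio, we may take $\eta=0$. By \eqref{eq:hell}, an infinite class can be replaced by a Hellinger net. We call $\Wset$ \emph{normalized} if $\E[w]=1$ for all its members.

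For $k\ge2$, define the \emph{$k$-wise overlap}
\[
\beta_k(\Wset):=\min_{v_1,\dots,v_k\in\Wset\text{ distinct}}\ \frac1k\,\E\Bigl[\sum_i v_i-\max_i v_i\Bigr],
\]
with $\beta_k=1$ if $|\Wset|<k$. It is zero exactly when some $k$ of the measures $d_w$ are mutually singular. For a normalized class,
\begin{equation}\label{eq:pigeon}
\beta_k(\Wset)\ge 1-C/k .
\end{equation}
An estimator outputs a list of numbers. Its \emph{error} is the distance from $\rho_\pi$ to the nearest entry.

\section{Black-box list estimation}

On a large state space one cannot test whether a given weight is stationary. One can, however, force overlapping candidates to agree. Let $p$ be a distribution on $\Wset$, and put
\[
S(x)=\sum_v p_v\,v(x),\qquad f_v(x)=\frac{p_v\,v(x)}{S(x)},
\]
with $f_v(x)=p_v$ if $S(x)=0$. Sums over candidates run over the support of $p$. The vector $f(x)$ is the posterior over candidates given $x$, and
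\[
\sum_v p_v\,v(x)\log\frac{f_v(x)}{f_v(x')}=S(x)\,\KL\bigl(f(x)\,\|\,f(x')\bigr).
\]
The idea is as follows. If each $v$ looks stationary when tested against $-\log f_v$, then $f$ hardly changes along transitions. Multiplying a stationary weight by a function of $f$ then hardly changes its average reward. Candidates that overlap but predict different rewards cannot all have this property. We now turn this into a test.

\subsection{Tests for a mixture of weights}

Fix $\delta\in(0,1)$, an integer $k\ge2$ and $a\in(0,1]$. Set
\begin{gather*}
\eps=\eta+\frac{C\log(3|\Wset|/\delta)}{n},\qquad R=2+\log\Bigl(1+\frac ka\Bigr),\qquad \alpha=2^9\sqrt{\frac{R\eps}{a}},\\
s=H\alpha,\qquad \lambda=\frac{\alpha}{2^{13}R},\qquad \gamma=\frac{\lambda\alpha}{16}=\frac{2\eps}{a}.
\end{gather*}
The target accuracy is $2s$. If $s>1$, any number in $[0,1]$ achieves it, so we assume $s\le1$.

The first $n$ transitions give each candidate its self-normalized prediction
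\[
\rho_v=\frac{\sum_{i\le n}v(x_i)r(x_i)}{\sum_{i\le n}v(x_i)},\qquad 0/0:=0 .
\]
Call $u$ and $v$ \emph{separated} if $|\rho_u-\rho_v|\ge s$. Let $\chi_{vu}$ be the sign of $\rho_v-\rho_u$ if they are separated, and zero otherwise. For $p$ with at most $k$ atoms and $v$ in its support, let $\tilde f_v=f_v+a/k$ and define
\begin{gather*}
F_v=-\frac1{24R}\Bigl(\log\tilde f_v+\frac ak\sum_u\log\tilde f_u\Bigr),\\
G_v=\sum_u\chi_{vu}f_u,\qquad q_v=\sum_u|\chi_{vu}|f_u,\qquad \bar q=\sum_vf_vq_v .
\end{gather*}
Thus $F_v$ is a bounded version of the logarithmic score, and $q_v$ is the posterior mass that disagrees with $v$. The evidence that a transition $(x,x')$ gives against $v$ is
\[
e^p_v=\frac{v\,\psi_v}{C},\qquad
\psi_v=\Delta F_v-(\Delta F_v)^2+\lambda\Bigl\{G_v\,\frac{\rho_v-r}{H}-2|\Delta G_v|-\frac{\alpha}{4}\,q_v\Bigr\}.
\]

\begin{lem}\label{lem:tests}
Under Assumption~\ref{ass:bias}, $|\psi_v|\le\frac12$ and the following hold.
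\begin{enumerate}
\item[(i)] If $D(v)\le\eta$ and $|\rho_v-\rho_\pi|\le s/8$, then $\E[e_v^p]\le(2\eta-\gamma\,\E[v\,q_v])/C$.
\item[(ii)] For every transition, $\displaystyle\sum_v\frac{p_v}{1+e^p_v}\le 1-\frac\gamma C\,S\,(\bar q-a)$.
\end{enumerate}
\end{lem}

Part (i) says that a correct candidate collects little evidence. Part (ii) says that disagreement on common support produces evidence against some candidate.

\subsection{List estimator}

Testing every $k$-tuple of candidates separately would cost a union bound of size $k\log|\Wset|$. We avoid the factor $k$ by choosing tuples adaptively. Let
\[
\Pset=\bigl\{p:\ p(\{v:\rho_v\in[y,y+s)\})\le1/k\ \text{ for all }y\in\mathbb R\bigr\}.
\]
This polytope contains the uniform distribution $\mathrm u_\tau$ on each pairwise separated $k$-tuple $\tau$.

Conversely, systematic sampling \cite{madow49} decomposes each $p\in\Pset$ into such tuples. Sort the candidates by $\rho_v$ and assign them consecutive half-open subintervals of $[0,1)$ of lengths $p_v$. Draw $\omega$ uniformly from $[0,1/k)$. Let $\tau$ consist of the candidates whose subintervals contain $\omega,\omega+1/k,\dots,\omega+(k-1)/k$. A half-open interval of length at most $1/k$ cannot contain two of these points. Hence $\tau$ is a pairwise separated $k$-tuple, and $\Pr(v\in\tau)=kp_v$.

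The estimator starts from $\Lambda_0(v)=0$. For $t=1,\dots,n$ it does the following.
\begin{enumerate}
\item Let $p_t$ maximize $\sum_vp_v\bigl(\log(1/p_v)-\Lambda_{t-1}(v)\bigr)$ over $p\in\Pset$.
\item Let $e_t(v)$ be the average of $e_v^{\mathrm u_\tau}(x_{n+t},x'_{n+t})$ over the tuple $\tau$ generated from $p_t$, conditional on $v\in\tau$. Put $e_t(v)=0$ if $p_{t,v}=0$.
\item Set $\Lambda_t(v)=\Lambda_{t-1}(v)+\log(1+e_t(v))$.
\end{enumerate}
A candidate \emph{survives} if $\Lambda_n(v)\le 2n\eta/C+\log(3/\delta)$. If $\Pset$ is empty, the loop is skipped and all candidates survive. The output is the list of values $\rho_v$ of a maximal pairwise separated set of survivors, cut to $k-1$ entries if necessary. Each round solves a convex program in $|\Wset|$ variables and averages over at most $|\Wset|$ tuples.

\subsection{Theoretical Analysis}

\paragraph{List size and accuracy.} The main guarantee does not depend on the size of $\Xset$.

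\begin{thm}\label{thm:list}
Suppose Assumptions~\ref{ass:bias} and~\ref{ass:weights} hold and $\beta_k(\Wset)\ge\beta$ for some $\beta\in(0,1]$. Run the estimator with $a=\beta/4$. With probability at least $1-\delta$, its list of at most $k-1$ numbers has error at most
\[
2s\ \le\ c\,H\sqrt{\frac{\log(k/\beta)}{\beta}\Bigl(\eta+\frac{C\log(3|\Wset|/\delta)}{n}\Bigr)} .
\]
For every normalized class one may take $k=\lfloor C\rfloor+1$ and $\beta=1-C/k$.
\end{thm}

With $k=\lceil2C\rceil$, a normalized class gives error $O(H\sqrt{\eps\log(2C)})$. With $k=2$, the theorem gives a point estimate whenever no two candidates are mutually singular.

\begin{remark}
Normalization does not require knowing $\mu$. Suppose only that $\E[\wo]=1$, and let $\eps$ be below a small constant. Use $n$ further transitions to discard the candidates whose empirical mean lies outside $1\pm2\sqrt\eps$. By Bernstein's inequality, with probability $1-\delta$ every empirical mean is within $\sqrt{2\eps\E[w]}+\eps$ of $\E[w]$. Then $\wo$ is kept and all remaining means are $1\pm O(\sqrt\eps)$. So \eqref{eq:pigeon} holds up to an additive $O(\sqrt\eps)$.
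\end{remark}

\paragraph{One on-policy sample.} Suppose that $d_{\wo}$ is a stationary distribution and that we also see one independent draw $x_0\sim d_{\wo}$. Take $\eta=0$, $k=|\Wset|$ and $a=\delta/4$. Run the loop with $p_{t,v}\propto e^{-\Lambda_{t-1}(v)}$ and $e_t(v)=e^{p_t}_v(x_{n+t},x_{n+t}')$. Then draw $t$ uniformly from $[n]$, draw $v$ from the posterior $f(x_0)$ of $p_t$, and output $\hat\rho=\rho_v$.

\begin{thm}\label{thm:one}
In this setting, under Assumptions~\ref{ass:bias} and~\ref{ass:weights} and with no condition on overlap, with probability at least $1-\delta$,
\[
|\hat\rho-\rho_\pi|\le c\,H\log\Bigl(\frac{3|\Wset|}{\delta}\Bigr)\sqrt{\frac{C}{\delta n}} .
\]
\end{thm}

\section{Hard Instances}

The lower bounds apply to every estimator, including that of \cite{mousavi20} with any kernel. They hold even if $\mu$ and $r$ are known.

\subsection{Toy Example}

Take two large regions of equal mass, with rewards $0$ and $1$. Take two candidates, each equal to $2$ on one region and $0$ on the other. One region is closed. In the other, almost every state moves to a small hidden subset of the same region, and that subset moves to the closed region. The data almost never start in the hidden subset and almost never show the same state twice. Both regions therefore look closed, and $\rho_\pi$ may be $0$ or $1$. The same happens for any mutually singular candidates.

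\begin{thm}\label{thm:impossible}
Let $\mu_Z$ have full support on a finite set $Z$. Let $w_1,\dots,w_k:Z\to[0,C]$, $k\ge2$, have mean one and disjoint supports. Let $T\ge1$ and let $\theta\in(0,\frac12]$ be rational with $2n\theta^T\le1/(4k)$. For large $J$, put $\Xset=Z\times[J]$ and $\mu=\mu_Z\otimes\mathrm{Unif}[J]$. There is a reward such that every estimator with $k-1$ outputs has error at least $1/(2k)$, with probability at least $1/(2k)$, on some kernel $P$ with these properties:
\begin{enumerate}
\item[(a)] for some $j$, $P^{t}(\cdot\mid x)=w_j\mu$ for all $x$ and all $t\ge T+2$;
\item[(b)] $\mu P\le(C/\theta)\mu$.
\end{enumerate}
\end{thm}

Property (a) gives Assumption~\ref{ass:bias} with $H=T+2$. With $T=1$ and $\theta$ small, no sample size suffices although the chain mixes in three steps. With $\theta=\frac12$, the sample size must be exponential in the mixing time although one-step coverage is bounded. Together, Theorems~\ref{thm:list} and~\ref{thm:impossible} identify the shortest list that works uniformly in $J$. Its size is the largest number of mutually singular candidates.

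\subsection{The Optimal Error for Every List Size}

Let $\mathrm{err}_\ell$ be the infimum of the errors that an estimator with $\ell$ outputs can guarantee with probability $1-\delta$. The guarantee must hold on all problems that satisfy Assumptions~\ref{ass:bias} and~\ref{ass:weights} with a normalized class of size at most $N$.

\begin{thm}\label{thm:minimax}
Let $\ell,n\ge1$, $C\ge4/3$, $H\ge1$, $\eta\ge0$, $N\ge(\ell+1)^3$ and $1/N\le\delta\le1/(4\ell+4)$. Put $\beta=1-C/(\ell+1)$. If $\beta\le0$, then $c/\ell\le\mathrm{err}_\ell\le1/\ell$. If $\beta>0$, then
\[
c\,\mathcal E\ \le\ \mathrm{err}_\ell\ \le\ c'\,\mathcal E\sqrt{\log(2C/\beta)},\qquad
\mathcal E:=\frac1\ell\min\left\{1,\ CH\sqrt{\frac{\eta+C\log N/n}{\beta}}\right\}.
\]
\end{thm}

Some restriction of the form $\delta\lesssim1/\ell$ is needed to see the exact threshold. An estimator that drops one of $\ell+1$ entries at random adds only $1/(\ell+1)$ to its failure probability.

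\section{Conclusions}

A model of the stationary weights, with no model of the value function, determines the average reward up to $\lfloor C\rfloor$ possibilities. With that many outputs the sample size is quadratic in the bias span. With fewer, no bound independent of the state space exists. Three questions remain: the logarithmic gap in Theorem~\ref{thm:minimax}, adaptation to unknown $H$ and $\eta$, and computation for classes that are too large to enumerate.

\appendix

\section{Proof of Lemma~\ref{lem:tests}}

Since $a/k\le\tilde f_v\le1+a/k$, the span of $\log\tilde f_v$ is at most $R-2$, and that of $F_v$ is at most $1/12$. Also $|G_v|\le q_v\le1$, $|\Delta G_v|\le2$, $|\rho_v-r|\le H$, $\alpha\le1$ and $\lambda\le2^{-14}\alpha$. Write $\psi_v=\psi_v'+\psi_v''$ with $\psi_v'=\Delta F_v-(\Delta F_v)^2$. Then
\begin{equation}\label{eq:sizes}
|\psi'_v|\le\tfrac{13}{12}|\Delta F_v|,\qquad |\psi''_v|\le\lambda\bigl(\tfrac54q_v+2|\Delta G_v|\bigr),
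\end{equation}
so $|\psi_v|\le\frac12$.

\paragraph{Part (i).} By the definition of $D$, $\E[v\psi_v']\le\eta$. Assumption~\ref{ass:bias} says that $\rho_\pi-r(x)=\E[\Delta h\mid x]$. We also have
\[
G_v\,\Delta h=\Delta(G_vh)-h(x')\,\Delta G_v .
\]
The function $F=\lambda G_vh/H$ has span at most one, and
\[
(\Delta F)^2\le\lambda^2(|G_v|+|\Delta G_v|)^2\le2\lambda^2q_v+\lambda|\Delta G_v| .
\]
Applying the definition of $D$ to $F$ gives
\[
\lambda\,\E\Bigl[vG_v\frac{\rho_\pi-r}{H}\Bigr]\le\E[v\,\Delta F]+\lambda\E[v|\Delta G_v|]\le\eta+2\lambda^2\E[vq_v]+2\lambda\E[v|\Delta G_v|].
\]
Replacing $\rho_\pi$ by $\rho_v$ adds at most $(\lambda\alpha/8)\E[vq_v]$. Hence
\[
\E[v\psi_v'']\le\eta-\lambda(\alpha/8-2\lambda)\E[vq_v]\le\eta-\gamma\E[vq_v].
\]

\paragraph{Part (ii).} For $|e|\le\frac12$ we have $1/(1+e)\le1-e+2e^2$. Also $(e_v^p)^2\le v\psi_v^2/C$ and $p_vv=Sf_v$. So it suffices to prove
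\begin{equation}\label{eq:goal}
\sum_vf_v\bigl(\psi_v'-4(\psi_v')^2\bigr)+\sum_vf_v\bigl(\psi_v''-4(\psi_v'')^2\bigr)\ge\gamma(\bar q-a).
\end{equation}

Put $t_v=\log(\tilde f_v(x)/\tilde f_v(x'))$ and $\cK=\sum_v\tilde f_vt_v$. The vectors $\tilde f(x)$ and $\tilde f(x')$ have equal sums, so $\cK=\sum_v\tilde f_v(t_v-1+e^{-t_v})$. For all real $t$, the quantity $t-1+e^{-t}$ is at least $t^2/(2+|t|)$ and at least $(1-e^{-t/2})^2$. Since $|t_v|\le R-2$,
\begin{equation}\label{eq:K}
\sum_v\tilde f_vt_v^2\le R\,\cK,\qquad \sum_v\zeta_v^2\le\cK,\quad\text{where }\zeta_v:=\Delta\sqrt{\tilde f_v}.
\end{equation}

We have $24R\,\Delta F_v=t_v+\frac ak\sum_ut_u$. By Cauchy--Schwarz, $(\frac ak\sum_ut_u)^2\le\frac ak\sum_ut_u^2$. Therefore
\[
\sum_vf_v\,\Delta F_v=\frac{\cK}{24R},\qquad
\sum_vf_v(\Delta F_v)^2\le\frac{2\sum_v\tilde f_vt_v^2}{(24R)^2}\le\frac{\cK}{288R}.
\]
By \eqref{eq:sizes}, $\psi_v'-4(\psi_v')^2\ge\Delta F_v-6(\Delta F_v)^2$. So the first sum in \eqref{eq:goal} is at least $\cK/(48R)$.

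For the second sum, antisymmetry of $\chi$ gives $\sum_vf_vG_v=0$. The observed reward therefore cancels:
\[
\sum_vf_vG_v\frac{\rho_v-r}{H}=\frac1{2H}\sum_{u,v}f_uf_v\chi_{vu}(\rho_v-\rho_u)\ge\frac\alpha2\,\bar q .
\]
Next, $|\Delta f_u|\le2\tilde f_u^{1/2}|\zeta_u|+\zeta_u^2$ and $\sum_u\tilde f_uq_u^2\le\bar q+a$. With \eqref{eq:K},
\[
\sum_vf_v|\Delta G_v|\le\sum_uq_u|\Delta f_u|\le2\sqrt{(\bar q+a)\cK}+\cK\le\frac{\alpha}{48}(\bar q+a)+\frac{49}{\alpha}\cK .
\]
By \eqref{eq:sizes}, $4(\psi_v'')^2\le16\lambda^2q_v+\lambda|\Delta G_v|$. So the second sum in \eqref{eq:goal} is at least
\[
\lambda\Bigl\{\Bigl(\frac\alpha4-16\lambda\Bigr)\bar q-\frac{\alpha}{16}(\bar q+a)-\frac{147}{\alpha}\cK\Bigr\}\ge\gamma(\bar q-a)-\frac{147\,\cK}{2^{13}R}.
\]
Since $147\cdot48<2^{13}$, adding the two sums proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:list}}

We write $\mathbf E$ for expectation over the second half of the data, given the first half.

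\begin{lem}\label{lem:pred}
With probability at least $1-\delta/3$, $|\rho_{\wo}-\rho_\pi|\le s/8$.
\end{lem}
\begin{proof}
Since $s\le1$, we have $\sqrt\eps\le2^{-9}$. The definition of $D$, applied to $\pm\sqrt\eps\,h/H$, gives
\[
|\E[\wo(r-\rho_\pi)]|=|\E[\wo\Delta h]|\le H(\eta+2\eps)/\sqrt\eps\le3H\sqrt\eps .
\]
The variables $\wo$ and $\wo(r-\rho_\pi)$ are bounded by $C$ in absolute value and have second moment at most $2C$. Also $C\log(12/\delta)/n\le2\eps$. By Bernstein's inequality, with probability $1-\delta/3$ both sample means are within $\sqrt{8\eps}+2\eps\le3\sqrt\eps$ of their expectations. The sample mean of $\wo$ is then at least $\frac14$, so $|\rho_{\wo}-\rho_\pi|\le24H\sqrt\eps\le s/8$.
\end{proof}

Fix a first half on which this event holds. If $\Pset$ is empty, then $\wo$ survives and there is no pairwise separated $k$-tuple. Otherwise we prove these two facts about the survivors as follows.

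\paragraph{The correct candidate survives.} The mixture $p_t$ is determined before transition $n+t$ is used. Averaging Lemma~\ref{lem:tests}(i) over tuples shows that $e_t(\wo)$ has conditional mean at most $2\eta/C$. Thus $\mathbf E\,e^{\Lambda_n(\wo)}\le e^{2n\eta/C}$. By Markov's inequality, $\wo$ survives with probability at least $1-\delta/3$.

\paragraph{No separated $k$-tuple survives.} Define
\[
\Phi_t=\max_{p\in\Pset}\sum_vp_v\bigl(\log(1/p_v)-\Lambda_t(v)\bigr),\qquad\text{so that }\Phi_0\le\log|\Wset| .
\]
We use the Pythagorean inequality \cite{csiszar75}: if $p^*$ minimizes $\KL(\cdot\|\nu)$ over a convex set, then $\KL(p\|\nu)\ge\KL(p\|p^*)+\KL(p^*\|\nu)$ for every $p$ in that set. Taking $\nu\propto e^{-\Lambda_{t-1}}$ and $p^*=p_t$, and then using Jensen's inequality, gives
\[
\Phi_t-\Phi_{t-1}\le\max_{p\in\Pset}\Bigl\{-\KL(p\|p_t)-\sum_vp_v\log(1+e_t(v))\Bigr\}\le\log\sum_v\frac{p_{t,v}}{1+e_t(v)} .
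\]
The map $e\mapsto1/(1+e)$ is convex and $\Pr(v\in\tau)=kp_{t,v}$. So the last sum is at most the average over $\tau$ of $\frac1k\sum_{v\in\tau}1/(1+e_v^{\mathrm u_\tau})$.

For the mixture $\mathrm u_\tau$ we have $\bar q=1-\sum_vf_v^2\ge1-\max_vf_v$. Hence $\E[S\bar q]\ge\beta$, while $a\,\E[S]\le\beta/2$. By Lemma~\ref{lem:tests}(ii), the conditional mean of $e^{\Phi_t-\Phi_{t-1}}$ is at most $1-\gamma\beta/(2C)=1-4\eps/C$. Therefore
\[
\mathbf E\,e^{\Phi_n}\le|\Wset|\,e^{-4n\eps/C}.
\]
If all members of a pairwise separated $k$-tuple $\tau$ survive, the choice $p=\mathrm u_\tau$ gives $\Phi_n\ge-2n\eta/C-\log(3/\delta)$. By Markov's inequality, the probability that such a tuple exists is at most
\[
\frac{3|\Wset|}{\delta}\,e^{2n\eta/C-4n\eps/C}\le\frac\delta3 .
\]

\paragraph{Conclusion.} With probability at least $1-\delta$ all three events hold. The maximal separated set of survivors then has at most $k-1$ members. By maximality, one of their values is within $s$ of $\rho_{\wo}$, and hence within $9s/8$ of $\rho_\pi$. The last claim of the theorem is \eqref{eq:pigeon}. \qed

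\section{Proof of Theorem~\ref{thm:one}}

Fix a first half on which the event of Lemma~\ref{lem:pred} holds. Let $q^t$ be the function $q_{\wo}$ for the mixture $p_t$. Since $x_0\sim\wo\mu$, the probability that the selected candidate is separated from $\wo$ is
\[
\varpi:=\frac1n\sum_t\mathbf E\,\E[\wo q^t].
\]
Lemma~\ref{lem:tests}(i) and $\log(1+e)\le e$ give $\mathbf E\,\Lambda_n(\wo)\le-n\gamma\varpi/C$.

Let $V_t=\sum_ve^{-\Lambda_t(v)}$. By Lemma~\ref{lem:tests}(ii), $V_t/V_{t-1}=\sum_vp_{t,v}/(1+e_t(v))$ has conditional mean at most $1+2\gamma a/C$. Thus
\[
\frac{n\gamma\varpi}{C}\le-\mathbf E\,\Lambda_n(\wo)\le\mathbf E\log V_n\le\log|\Wset|+\frac{2n\gamma a}{C}.
\]
It follows that $\varpi\le\eps/\gamma+2a=5\delta/8$. So the error is at most $9s/8$ with probability at least $1-\delta/3-5\delta/8\ge1-\delta$. Finally, $R\le c\log(3|\Wset|/\delta)$, which gives the stated bound. \qed

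\section{Proof of Theorem~\ref{thm:impossible}}

A \emph{latent model} consists of a finite set $Y$, a label map $z:Y\to Z$, a kernel $\tilde P$ on $Y$, and a law $\tilde\mu$ on $Y$ with label marginal $\mu_Z$. We require the conditional masses $\tilde\mu(y\mid z(y))$ to be positive rationals. Its \emph{label law} is the law of $(z(y),z(y'))$ under $\tilde\mu\otimes\tilde P$. Rewards and weights will depend only on labels.

Let $J$ be a common denominator of the conditional masses. Independently for each $z$, partition $\{z\}\times[J]$ uniformly at random into cells of sizes $J\tilde\mu(y\mid z)$, one for each $y$ with label $z$. From a point in cell $y$, the kernel $P$ draws $y'\sim\tilde P(\cdot\mid y)$ and moves to a uniform point of cell $y'$. This is an MDP with one action.

For every partition, spreading $\tilde\mu$ uniformly over cells gives the same law $\mu=\mu_Z\otimes\mathrm{Unif}[J]$. Stationary laws, bias functions, $t$-step laws and density ratios carry over from the latent model, being constant on cells.

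\begin{lem}\label{lem:hide}
Average the law of the data over the partition. As $J\to\infty$, its total variation distance from the following law tends to zero: label pairs are i.i.d.\ from the label law, and all second coordinates are independent and uniform on $[J]$.
\end{lem}
\begin{proof}
Condition on the $4n$ latent states. With probability $1-O(n^2/J)$ no point is drawn twice, where the constant depends on the latent model. Given this, by symmetry of the partition, the second coordinates are uniform among assignments that are distinct within each label. Independent uniform coordinates have the same conditional law, and are distinct with probability $1-O(n^2/J)$.
\end{proof}

Let $Z_i$ be the support of $w_i$. Let $r=i/k$ on $Z_i$ and $r=0$ elsewhere. Latent model $j$ is defined as follows.
\begin{itemize}
\item Each label in $Z_j$ has one latent state, which moves to $w_j\mu_Z$.
\item Each label $z\in Z_i$ with $i\ne j$ has latent states $(z,0),\dots,(z,T)$, with conditional masses proportional to $1,\theta,\dots,\theta^T$. For $t<T$, $(z,t)$ moves to $(z',t+1)$ with $z'\sim w_i\mu_Z$. The state $(z,T)$ moves to $w_j\mu_Z$.
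\item Every other label has one latent state. It draws $z'\sim w_1\mu_Z$ and moves to $z'$ if $j=1$, and to $(z',0)$ otherwise.
\end{itemize}
Property (a) is immediate, and $\rho_\pi=j/k$. The density of $\tilde\mu\tilde P$ with respect to $\tilde\mu$ is at most $C$ on $Z_j$, at most $2C$ on layer $0$, and at most $C/\theta$ on the other layers. This gives (b).

Consider reference data in which $Z_i$ moves to $w_i\mu_Z$, other labels move to $w_1\mu_Z$, and second coordinates are independent and uniform. The labels of model $j$ can be coupled to agree with these unless some transition starts in layer $T$. That event has probability at most $2n\theta^T\le1/(4k)$.

Any $k-1$ numbers miss one of the values $j/k$ by at least $1/(2k)$. So under the reference data some $j$ is missed with probability at least $1/k$. By Lemma~\ref{lem:hide}, for large $J$ it is missed in model $j$ with probability at least $1/(2k)$ on average over partitions. The same then holds for some fixed partition. \qed

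\section{Proof of Theorem~\ref{thm:minimax}}

Put $k=\ell+1$. A uniform grid always has error at most $1/\ell$. If $\beta\le0$, then $k\le C$. Apply Theorem~\ref{thm:impossible} with $\mu_Z$ uniform on $[k]$, $w_i=k\mathbf 1_{\{i\}}$, $T=1$ and $\theta$ small, and divide the reward by $3$ so that the bias span is at most one. This gives $\mathrm{err}_\ell\ge1/(6k)$. From now on $\beta>0$.

For the upper bound, apply Theorem~\ref{thm:list} with $k_0=\min(k,\lceil2C\rceil)$ and overlap $1-C/k_0\ge\beta/2$. It gives at most $k_0-1\le2C$ intervals of length $4s$ whose union contains $\rho_\pi$. Place $\lfloor\ell/(k_0-1)\rfloor\ge\ell/(4C)$ evenly spaced points in each. The error is $O(Cs/\ell)$. Taking the better of this list and the grid gives the claim.

For the lower bound, we build a family of slowly tilted random walks, lift them to chains with a small bias span, and pack copies into one problem.

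\subsection{Tilted random walks}

Let $L\ge2$ be even and $M=\lfloor N/k\rfloor$. The \emph{core} is $(\mathbb Z/L\mathbb Z)^{M+1}$, with coordinates $z_0,\dots,z_M$ and uniform law $U$. Let $\xi(i)=1-4\,\mathrm{dist}(i,0)/L$, using the cyclic distance. Then $|\xi|\le1$, and $\xi$ changes by $4/L$ in one step. It has mean zero and second moment $m_2\in[\frac13,1]$. For $j\in[M]$ and rational $\sigma\in[0,1]$, define
\[
w_{j,\sigma}(z)=\Bigl(1+\frac{\sigma\xi(z_j)}8\Bigr)\Bigl(1+\frac{\xi(z_j)\xi(z_0)}8\Bigr)\in\Bigl[\frac34,\frac43\Bigr].
\]
Then
\begin{equation}\label{eq:value}
\E_U[w_{j,\sigma}]=1,\qquad \E_U[w_{j,\sigma}\,\xi(z_0)]=\sigma m_2^2/64 .
\end{equation}

A \emph{lazy step} equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The kernel $K_0$ tosses a fair coin. On heads, coordinate $0$ takes a lazy step. On tails, coordinates $1,\dots,M$ take independent lazy steps.

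The kernel $K_{j,\sigma}$ differs only in the step of coordinate $0$ on heads and of coordinate $j$ on tails. Write $w=w_{j,\sigma}$, and let $z^\pm$ be $z$ with that coordinate shifted by $\pm1$. The step is $\pm1$ with probability $\frac12w(z^\pm)/(w(z)+w(z^\pm))$, and $0$ otherwise. This kernel is reversible for $wU$.

Suppose that the coin and the steps are observed along with $z\sim U$. Since $|w(z^\pm)-w(z)|\le9/(8L)$, the law of this observation under $K_{j,\sigma}$ has density $1+\phi_{j,\sigma}$ with respect to its law $\nu_0$ under $K_0$, where $|\phi_{j,\sigma}|\le1/L$. In particular,
\begin{equation}\label{eq:close}
(1-1/L)K_0\le K_{j,\sigma}\le(1+1/L)K_0 .
\end{equation}

Let $\mathcal G$ record the coin, $z_0$ and the step of coordinate $0$, and put $\bar\phi=\E_{\nu_0}[\phi_{j,\sigma}\mid\mathcal G]$. On tails, $\bar\phi=0$. On heads, the first factor of $w$ cancels from the step probabilities. So $\bar\phi$ depends on neither $\sigma$ nor $j$. Under $\bar\nu=(1+\bar\phi)\nu_0$ the point $z$ is still uniform. Let $\bar K$ be the transition kernel of $\bar\nu$.

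Given $\mathcal G$, the ratios $\mathcal L_j=(1+\phi_{j,\sigma})/(1+\bar\phi)$ have mean one under $\bar\nu$. They are conditionally independent, because they depend on different coordinates. Hence
\begin{equation}\label{eq:orth}
\E_{\bar\nu}[\mathcal L_j\mathcal L_{j'}]=1\quad(j\ne j'),\qquad
\E_{\bar\nu}[\mathcal L_j^2]=1+\E_{\nu_0}\frac{(\phi_{j,\sigma}-\bar\phi)^2}{1+\bar\phi}\le1+\frac2{L^2}.
\end{equation}

\subsection{Lifting}

\begin{lem}\label{lem:lift}
Let $w=w_{j,\sigma}$ and $K=K_{j,\sigma}$. There are latent models on the core, with label marginal $U$ and a stationary law $\tilde d$ with label marginal $wU$, of each of the following two kinds:
\begin{enumerate}
\item[(i)] the label law is $U\otimes K$, and $w\tilde\mu=\tilde d$;
\item[(ii)] the label law is $U\otimes K_0$, and $|w\tilde\mu/\tilde d-1|\le2/L$.
\end{enumerate}
In both, every reward $r$ on labels has a bias function of span at most $96L\,\mathrm{span}(r)$.
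\end{lem}
\begin{proof}
Let $T=2(L-1)$. Define a random path $\Gamma=(\Gamma_0,\dots,\Gamma_T)$ with $\Gamma_0\sim U$. Coordinate $0$ moves during the first $L-1$ steps, and the other coordinates move during the last $L-1$ steps. Independently for each coordinate, the $L-1$ increments are $b_t-b_t'$. Here the $b_t'$ are independent fair bits, and $b$ indicates an independent uniformly random subset of $[L-1]$ whose size is uniform on $\{0,\dots,L-1\}$.

Each increment is a lazy step, and each total displacement is uniform modulo $L$. So $\Gamma_T$ is uniform and independent of $\Gamma_0$. Also, the law of $(\Gamma_t,\Gamma_{t+1})$, averaged over $t$, is $Q_0=U\otimes K_0$.

The measure $Q=wU\otimes K$ has equal marginals, and $Q\ge Q_0/4$ by \eqref{eq:close}. The latent states are a \emph{free} state for each label, and states $(\varphi,t)$ with label $\varphi_t$, for each possible path $\varphi$ and $1\le t<T$. Put flow $Q-Q_0/4$ between free states. For each $\varphi$, add flow $\Pr(\Gamma=\varphi)/(4T)$ along
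\[
\varphi_0\to(\varphi,1)\to\dots\to(\varphi,T-1)\to\varphi_T,
\]
whose endpoints are free. The total flow has equal marginals $\tilde d$, and it projects to $Q$ on labels. Let $\tilde P$ be its transition kernel and let $\tilde\mu=\tilde d/w$. This gives (i), and all conditional masses are rational.

At the free state $z$, a path starts with probability
\[
\frac{1/(4T)}{w(z)-\frac14+1/(4T)}\in\Bigl[\frac3{16T},\frac1{2T+1}\Bigr].
\]
From any state, the chain reaches a free state by time $T-1$. For each $t\in\{T,\dots,2T-1\}$, its next path starts at time $t$ with probability at least $(1-\frac1{2T+1})^{2T}\frac3{16T}\ge\frac1{15T}$. On that event the state at time $t+T$ is a uniform free state. These events are disjoint, so for every $y$,
\[
\tilde P^{3T}(\cdot\mid y)\ge\frac1{15T}\sum_{t=T}^{2T-1}U\tilde P^{2T-t},
\]
where $U$ is placed on the free states. Thus $\tilde P^{3T}$ contracts spans by the factor $14/15$. The bias function $h=\sum_{t\ge0}(\tilde P^tr-\E_{\tilde d}\,r)$ therefore has span at most $45T\,\mathrm{span}(r)\le90L\,\mathrm{span}(r)$.

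For (ii), use the chain of consecutive pairs $(y,y')$ with positive flow, labeled by $z(y)$. Its stationary law $\tilde d$ is the flow above. Its bias function $r(y)-\E_{\tilde d}\,r+h(y')$ has span at most $(90L+1)\,\mathrm{span}(r)$. With $z=z(y)$ and $z'=z(y')$, set
\[
\tilde\mu(y,y')=\frac{\tilde d(y,y')}{w(z)}\cdot\frac{K_0(z,z')}{K(z,z')} .
\]
The label law is $U\otimes K_0$, and \eqref{eq:close} gives the bound on $w\tilde\mu/\tilde d$.
\end{proof}

\subsection{The hard family}

Let $g=\max(1,\lfloor C/2\rfloor)$, so that $C/4\le g\le\min(k/2,3C/4)$. Let $b=\min(1,3\beta)$ and $\kappa=4b/(3C)$. The labels are:
\begin{itemize}
\item $g$ copies of the core, numbered $0,\dots,g-1$, each uniform with mass $\kappa$;
\item $k$ private labels, each of mass $(1-b)/C$;
\item one further label carrying the remaining mass.
\end{itemize}
Labels of mass zero are omitted. The remaining mass is nonnegative. Indeed, if $b=1$ then $g\kappa\le1$, and if $b=3\beta$ then $g\kappa+k(1-b)/C\le(k/C)(1-b/3)=1$.

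Let $m=\lceil k/g\rceil\le2k/g$. Give the indices $i\in[k]$ distinct pairs $(o_i,\sigma_i)$, where $o_i$ is a core number and $\sigma_i\in\{1/m,2/m,\dots,1\}$. For $i\in[k]$ and $j\in[M]$, let the candidate $v_{ij}$ equal $\frac{3C}4w_{j,\sigma_i}$ on core $o_i$, $C$ on private label $i$, and zero elsewhere. There are at most $N$ candidates, each bounded by $C$ and of mean one.

Put $A=\min\{1,gH/(24L)\}$. On core $o$, the reward is
\[
r(z)=\frac1{8g}\Bigl(o+A\,\frac{1+\xi(z_0)}2\Bigr).
\]
By \eqref{eq:value}, its mean under $w_{j,\sigma_i}U$ on core $o_i$ is
\[
\rho_i=\frac1{8g}\Bigl(o_i+\frac A2+\frac{A\sigma_im_2^2}{128}\Bigr).
\]
These $k$ values are pairwise at least $cA/k$ apart. Private label $i$ has reward $\rho_i$, and the further label has reward $0$. All rewards lie in $[0,\frac18]$.

The \emph{reference kernel} on labels keeps every label outside the cores fixed. On each core it is $\bar K$ in case (i) and $K_0$ in case (ii). In either case, model $(i,j)$ is defined as follows.
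\begin{itemize}
\item Core $o_i$ carries the corresponding model of Lemma~\ref{lem:lift} for $w_{j,\sigma_i}$, and private label $i$ is absorbing. Let $d$ be the stationary law that gives them masses $b$ and $1-b$.
\item Every other label $z$ has latent states $(z,0)$ and $(z,1)$, of conditional masses $1-\theta$ and $\theta$, where $\theta$ is a small rational. The state $(z,0)$ moves to $(z',1)$, with $z'$ drawn from the reference kernel. The state $(z,1)$ moves to $d$.
\end{itemize}
In this model $\rho_\pi=\rho_i$. Shift the bias on core $o_i$ to have minimum zero, and set it to zero on private label $i$. The equation $h=r-\rho_i+\tilde Ph$ extends it to the two transient layers, enlarging its range by at most $\frac14$ on each side. Its span is at most $12LA/g+\frac12\le H$, so Assumption~\ref{ass:bias} holds.

Choose $\theta$ small and then $J$ large in Lemma~\ref{lem:hide}. At a cost of at most $1/(6k)$ in total variation, we may then treat all second coordinates as uniform noise, and all labels outside core $o_i$ as following the reference kernel.

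Let $\bar{\mathbb P}$ be the law of the data when every label follows the reference kernel. A list of $k-1$ numbers misses some $\rho_i$ by at least $cA/(2k)$. So there is an $i$ for which this event $B_i$ has $\bar{\mathbb P}(B_i)\ge1/k$.

\paragraph{The sampling term.} Use case (i), in which $D(v_{ij})=0$. Let $\mathbb P_i$ be the law of the data in model $(i,j)$, averaged over $j\in[M]$. Revealing coins and steps can only increase the $\chi^2$ divergence. Core $o_i$ has mass $\kappa$, so \eqref{eq:orth} gives
\[
\chi^2(\mathbb P_i\,\|\,\bar{\mathbb P})\le\frac{(1+2\kappa/L^2)^{2n}-1}{M}.
\]
Since $N\ge k^3$, we have $\log(1+M/(4k))\ge\log(1+N^{1/3}/8)\ge\frac1{24}\log N$. Let $L$ be the least even integer with $L\ge2$ and $L^2\ge96\kappa n/\log N$. Then the divergence is at most $1/(4k)$. By Cauchy--Schwarz,
\[
\mathbb P_i(B_i)\ge\bar{\mathbb P}(B_i)-\sqrt{\bar{\mathbb P}(B_i)/(4k)}\ge\frac1{2k}.
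\]
Hence, for some $j$ and some partition, the estimator fails with probability at least $1/(3k)>\delta$. Since $g\ge C/4$ and $\kappa\le4\beta/C$,
\[
\mathrm{err}_\ell\ge\frac{cA}{2k}\ge\frac{c'}\ell\min\Bigl\{1,\ CH\sqrt{\frac{C\log N}{\beta n}}\Bigr\}.
\]

\paragraph{The misspecification term.} Let $\eta>0$ and use case (ii). The true core has stationary mass $b$, so \eqref{eq:hell} and Lemma~\ref{lem:lift} give $D(v_{ij})\le8b/L^2$. Let $L$ be the least even integer with $L\ge2$ and $L^2\ge8b/\eta$. Then Assumption~\ref{ass:weights} holds. The true core now also follows the reference kernel, so for some partition the failure probability is at least $1/k-1/(6k)>\delta$. Therefore
\[
\mathrm{err}_\ell\ge\frac{c'}{\ell}\min\bigl\{1,\ CH\sqrt{\eta/\beta}\bigr\}.
\]
The larger of the two lower bounds is at least a constant multiple of $\mathcal E$. \qed

\end{document}
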